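\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb S^d}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\That}[1]{\widehat T_r^{(#1)}}
\newcommand{\Ttil}{\widetilde T_r}

\title{Adaptive estimation of Sobolev energies on the sphere:\\
a short proof and the exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the Sobolev energy of order $r$ of a density on $\Sd$ whose smoothness $s>r$ is unknown. Durastanti (2026) states that a needlet estimator with a Lepski-selected resolution level has mean squared error $O(n^{-4(s-r)/(2s+d+4r)})$. In this generality the statement is false. Over bounded Sobolev classes, and with a suitable grid of levels, the risk of that estimator has exact order $n^{-4(s-r)/(4s+d)}$, so the stated bound holds precisely when $s\le2r$.

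We prove the upper bound from one variance computation and the triangle inequality, with no concentration inequality. The same computation shows that a single deterministic level, independent of $s$, attains the stated rate for all $s\le4r+d/2$. For larger $s$ no estimator attains it.
\end{abstract}

\noindent\textbf{Keywords:} Quadratic functionals; Lepski's method; Needlets; Directional data

\noindent\textbf{MSC 2020:} 62G05, 62G20, 42C40

\section{Introduction}

Integrated squared derivatives of a density are among the best understood nonlinear functionals in nonparametric statistics. On the line, their optimal rates of estimation are known (see \cite{BR,BM,Laurent}), and so is the logarithmic price of adapting to low smoothness (see \cite{EL,GN}). Their counterpart for directional data is
\[
T_r(f)=\bigl\|(-\Delta_{\Sd})^{r/2}f\bigr\|_{L^2(\Sd)}^2,\qquad r\ge0.
\]
Durastanti \cite{D} estimates $T_r(f)$ from $n$ observations by split-sample needlet statistics $\That J$ and selects the level $J$ by a Lepski rule. His main result \cite[Theorem~4.3]{D} asserts that the resulting estimator $\Ttil$ satisfies
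\begin{equation}\label{eq:claim}
\sup_f\ \E_f\bigl(\Ttil-T_r(f)\bigr)^2\le C\,n^{-4(s-r)/(2s+d+4r)}
\end{equation}
over bounded densities in $H^s(\Sd)$, uniformly for $s\in[r+\varepsilon,s_{\max}]$. The argument there estimates needlet coefficients one at a time, bounds the fluctuations between levels, and then invokes an exponential inequality for degenerate $U$-statistics to locate the selected level.

Our aim is a simpler proof. The theorem cannot be proved as printed, because it is false, even when the supremum is restricted to a bounded class. We therefore prove it for every $s$ for which it is true, and disprove it for all other $s$. There are three regimes.
\begin{itemize}
\item For $r<s\le2r$, the bound \eqref{eq:claim} holds, with a better exponent when $s<2r$.
\item For $2r<s\le4r+d/2$, it fails for $\Ttil$, whatever the threshold constant. It holds, here and in the first regime, for $\That{J_n}$, where the level $J_n$ depends neither on the data nor on $s$.
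\item For $s>4r+d/2$, it fails for every estimator.
\end{itemize}

The simplification comes from the variance. The degenerate part of $\That J$ contributes $B^{J(d+4r)}/n^2$, where $B$ is the needlet dilation parameter. This is smaller by a factor $n$ than the bound used in \cite{D}. Up to frequency $n^{1/(d+4r)}$, which covers every oracle level, even the \emph{sum} of the variances of all the candidates is therefore negligible. It is then unnecessary to know which level the rule selects. The proof uses no spatial localization of needlets, no Littlewood--Paley theory and no tail bound.

The ingredients are classical. The closest earlier work is that of Singh, Du and P\'oczos \cite{SDP}, extended in \cite{SSP}. They analyze the analogous Fourier estimator on the torus and recommend a smoothness-free cutoff of this kind when $s\ge2r+d/4$. Bounding the variance through $\|f\|_\infty$ and Parseval's identity is standard (cf.\ \cite{GN,Laurent}). Our pathwise inequality is the usual first step of Lepski's method \cite{Lepski}, in the deterministic form familiar from inverse problems \cite{Mathe}. What we add is the observation that this first step suffices here, together with the results that delimit \eqref{eq:claim}. No result of \cite{D} is used.

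Section~\ref{sec:background} fixes the notation and Section~\ref{sec:fixed} treats a fixed level. Section~\ref{sec:adaptive} states the adaptive bounds and their converses, and Section~\ref{sec:example} compares the exponents in an example. The proofs are in Section~\ref{sec:proofs}.

\section{Sobolev classes and needlet kernels on the sphere}\label{sec:background}

We fix $d\ge1$ and $r\ge0$, let $s\in[r+\varepsilon,s_{\max}]$ with $\varepsilon>0$, and abbreviate
\[
D=d+4r,\qquad u=4(s-r),\qquad\text{so that}\quad u+D=4s+d.
\]
The rate in \eqref{eq:claim} is $n^{-u/(2s+D)}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,r,\varepsilon,s_{\max}$ and on the fixed parameters introduced below, but not on $n$, $J$, $f$ or $s$.

\subsection{Spherical harmonics and Sobolev classes}

Let $f_0=1/|\Sd|$ be the uniform density. Let $Y_{\ell,m}$, $1\le m\le M_\ell$, be a real orthonormal basis of the spherical harmonics of degree $\ell$, on which $-\Delta_{\Sd}$ has eigenvalue $e_\ell=\ell(\ell+d-1)$. Put $Z_\ell(x,y)=\sum_mY_{\ell,m}(x)Y_{\ell,m}(y)$. For $\ell\ge1$ (see \cite{AH}),
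\[
\ell^2\le e_\ell\le d\ell^2,\qquad M_\ell\asymp\ell^{d-1},\qquad Z_\ell(x,x)=f_0M_\ell.
\]
For a density $f$, write $q_\ell=\sum_m\langle f,Y_{\ell,m}\rangle^2$. Then
\[
T_r(f)=c_r+\sum_{\ell\ge1}e_\ell^r\,q_\ell,\qquad c_0=f_0,\quad c_r=0\ \text{ for }r>0.
\]
Fix $R>0$ and $A>f_0$. Define the class of densities, and the maximal risk of an estimator $S$, by
\[
\mathcal F_s=\{f\text{ a density}:\ T_s(f)\le R^2,\ \|f\|_\infty\le A\},
\qquad
\mathcal R_s(S)=\sup_{f\in\mathcal F_s}\E_f\bigl(S-T_r(f)\bigr)^2.
\]
None of the estimators uses $R$ or $A$.

\subsection{Needlet kernels}

Fix $B>1$ and a smooth $b\ge0$ supported in $[B^{-1},B]$, with $\sum_{j\ge0}b^2(\ell/B^j)=1$ for $\ell\ge1$. As in the tight frame construction of \cite{NPW}, let $(\xi_{j,k},\lambda_{j,k})_k$ be a positive cubature rule exact up to degree $2B^{j+1}$. The differentiated needlets are
\[
\psi^{(r)}_{j,k}=\sqrt{\lambda_{j,k}}\sum_{\ell\ge1}b(\ell/B^j)\,e_\ell^{r/2}Z_\ell(\xi_{j,k},\cdot).
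\]
Exactness of the cubature and orthonormality of the harmonics give
\begin{equation}\label{eq:kernel}
G_J(x,y):=\sum_{j\le J}\sum_k\psi^{(r)}_{j,k}(x)\psi^{(r)}_{j,k}(y)=\sum_{\ell\ge1}w_J(\ell)\,e_\ell^rZ_\ell(x,y),
\end{equation}
where $w_J(\ell)=\sum_{j\le J}b^2(\ell/B^j)$. The weights $w_J(\ell)$ lie in $[0,1]$ and are nondecreasing in $J$. They equal $1$ for $\ell\le B^J$ and $0$ for $\ell\ge B^{J+1}$. Nothing else about needlets is needed. We write $G_Jf=\int G_J(\cdot,y)f(y)\,dy$.

\section{Estimation at a fixed resolution level}\label{sec:fixed}

\subsection{The split-sample estimator}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$. Take $n=2N$, discarding one observation if necessary, and put $X_i'=X_{N+i}$. The estimator of \cite{D} multiplies the empirical means of $\psi^{(r)}_{j,k}$ over the two halves of the sample and sums over $j\le J$ and $k$. By \eqref{eq:kernel}, it is the second term of
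\[
\That J=c_r+\frac1{N^2}\sum_{i,i'=1}^NG_J(X_i,X'_{i'}).
\]
The known constant $c_r$ matters only for $r=0$, where it must be added because needlets have mean zero.

\subsection{Bias and variance}

Denote the bias and the stochastic error by
\[
\delta_J=T_r(f)-\E_f\That J,\qquad \eta_J=\That J-\E_f\That J.
\]
Fix an integer $J_{\min}\ge0$ and set
\[
J_n=\min\{J\ge J_{\min}:B^{JD}\ge n\},\qquad\text{so that}\quad B^{J_n}\asymp n^{1/D}.
\]

\begin{proposition}[Bias and variance at one level]\label{prop:bv}
For $f\in\mathcal F_s$, the sequence $\delta_J$ is nonincreasing, and
\begin{equation}\label{eq:bv}
0\le\delta_J\le R^2B^{-Ju/2},\qquad
\E_f\eta_J^2\lesssim\frac{B^{JD}}{n^2}+\frac{\|G_Jf\|_2^2}{n},\qquad
\|G_Jf\|_2\lesssim B^{J(2r-s)_+}.
\end{equation}
In particular,
\begin{equation}\label{eq:small}
\E_f\eta_J^2\lesssim n^{-1}+n^{-u/D}\qquad\text{for all }J\le J_n.
\end{equation}
\end{proposition}

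\begin{remark}[Known smoothness]
With $B^J\asymp n^{2/(4s+d)}$, the bounds \eqref{eq:bv} give the classical risk $n^{-1}+n^{-8(s-r)/(4s+d)}$ (cf.\ \cite{BR,SDP}). Hence the rate in \eqref{eq:claim} is not minimax when $s<4r+d/2$.
\end{remark}

\section{Adaptation to unknown smoothness}\label{sec:adaptive}

\subsection{The Lepski-type rule}

Let $C_0>0$ be arbitrary, and let $\mathcal J_n=\{J_{\min},\dots,J_{\max}\}$ with $J_{\max}\asymp\log_Bn$. The procedure of \cite{D} uses the threshold $\omega(J)=C_0n^{-1/2}B^{JD/2}$ and sets $\Ttil=\That{\widehat J}$, where
\[
\widehat J=\min\bigl\{J\in\mathcal J_n:\ |\That J-\That{J'}|\le\omega(J')\ \text{ for all }J'\in\mathcal J_n,\ J'>J\bigr\}.
\]

\begin{remark}[How \eqref{eq:claim} is read]
The supremum in \cite{D} is written over all of $H^s(\Sd)$. That supremum is infinite, since $\Ttil$ is bounded for fixed $n$, while $T_r(f)\ge\|f-f_0\|_2^2$ is unbounded over smooth densities. We therefore take it over $\mathcal F_s$. Boundedness of $f$ is a standing assumption in \cite{D}.

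The constant in $J_{\max}\asymp\log_Bn$ is not specified there, but the argument presupposes that the grid reaches the oracle level:
\begin{equation}\label{eq:reach}
B^{J_{\max}}\gtrsim n^{1/(2s+D)}.
\end{equation}
The choice $J_{\max}=J_n$ satisfies this for every $s$. Longer grids are treated in Proposition~\ref{prop:grid}.
\end{remark}

\begin{lemma}[Pathwise error bound]\label{lem:path}
For every sample and every $J\in\mathcal J_n$,
\[
|\Ttil-T_r(f)|\le\omega(J)+\delta_J+\bigl|\eta_{\max(J,\widehat J)}\bigr|.
\]
\end{lemma}

\subsection{Upper bounds on the adaptive risk}

\begin{theorem}[Adaptive bounds over Sobolev classes]\label{thm:main}
The following hold uniformly for $s\in[r+\varepsilon,s_{\max}]$.
\begin{enumerate}
\item[(i)] If $J_{\max}\le J_n$, then
\[
\mathcal R_s(\Ttil)\lesssim n^{-4(s-r)/(4s+d)}+B^{-4(s-r)J_{\max}},
\]
and the second term can be dropped when $J_{\max}=J_n$. Under \eqref{eq:reach}, the bound \eqref{eq:claim} therefore holds for all $s\le2r$.
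\item[(ii)] With no selection at all,
\[
\mathcal R_s\bigl(\That{J_n}\bigr)\lesssim n^{-1}+n^{-4(s-r)/(d+4r)}.
\]
Hence $\That{J_n}$ satisfies \eqref{eq:claim} for all $s\le4r+d/2$.
\end{enumerate}
\end{theorem}

\subsection{Range of validity}

The next result shows that neither restriction on $s$ can be relaxed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $s>r$. For all large $n$:
\begin{enumerate}
\item[(i)] $\mathcal R_s(\Ttil)\gtrsim n^{-4(s-r)/(4s+d)}$, for any fixed $C_0$ and $J_{\min}$ and any $J_{\max}=O(\log n)$. Thus $\Ttil$ violates \eqref{eq:claim} when $s>2r$.
\item[(ii)] $\mathcal R_s(S)\gtrsim n^{-1}$ for every estimator $S$. Thus every estimator violates \eqref{eq:claim} when $s>4r+d/2$.
\end{enumerate}
\end{theorem}

In particular, extending the grid beyond $J_n$ cannot improve the rate. For completeness we determine when it does harm, leaving only the boundary value $\kappa=3/d$ below untreated. This supplement uses higher moments, and Theorem~\ref{thm:main} does not depend on it.

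\begin{proposition}[Longer grids]\label{prop:grid}
Let $J_{\max}=\lceil\kappa\log_Bn\rceil$ with a fixed $\kappa>1/D$, and let $n$ be large.
\begin{enumerate}
\item[(i)] If $\kappa<3/d$, then $\mathcal R_s(\Ttil)\lesssim n^{-4(s-r)/(4s+d)}$, uniformly for $s\in[r+\varepsilon,s_{\max}]$.
\item[(ii)] If $\kappa>3/d$, then the risk of $\Ttil$ at the uniform density tends to infinity.
\end{enumerate}
\end{proposition}

\section{An illustrative comparison of exponents}\label{sec:example}

The table lists the exponents $\alpha$ of the bounds $n^{-\alpha}$ for the Dirichlet energy on the two-dimensional sphere ($d=2$, $r=1$). The regimes change at $s=2$ and $s=5$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$s$ & $3/2$ & $2$ & $3$ & $5$ & $7$\\
\midrule
Stated in \eqref{eq:claim} & $2/9$ & $2/5$ & $2/3$ & $1$ & $6/5$\\
$\Ttil$ with $J_{\max}=J_n$ (exact order) & $1/4$ & $2/5$ & $4/7$ & $8/11$ & $4/5$\\
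$\That{J_n}$ (upper bound on the risk) & $1/3$ & $2/3$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

The first subsection contains the whole proof of Theorem~\ref{thm:main}. The other two concern its limits.

\subsection{The main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
By \eqref{eq:kernel}, $\delta_J=\sum_{\ell\ge1}(1-w_J(\ell))e_\ell^rq_\ell$. This is nonnegative and nonincreasing in $J$. Only degrees $\ell>B^J$ contribute, and for them $e_\ell^r\le B^{-Ju/2}e_\ell^s$. Hence $\delta_J\le R^2B^{-Ju/2}$.

Two terms $G_J(X_i,X'_{i'})$ are independent if they share no observation. If they share exactly one, conditioning on it shows that their covariance is $\Var G_Jf(X_1)$. Since $f\le A$,
\[
\E_f\eta_J^2=\frac{\Var G_J(X_1,X_1')}{N^2}+\frac{2(N-1)}{N^2}\Var G_Jf(X_1)
\le\frac{A^2}{N^2}\iint G_J^2+\frac{2A}{N}\|G_Jf\|_2^2.
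\]
Parseval's identity now gives \eqref{eq:bv}, because
\[
\iint G_J^2\le\sum_{1\le\ell<B^{J+1}}e_\ell^{2r}M_\ell\lesssim B^{JD},
\qquad
\|G_Jf\|_2^2\le\sum_{1\le\ell<B^{J+1}}e_\ell^{2r-s}\,e_\ell^sq_\ell\lesssim B^{2J(2r-s)_+}.
\]
For $J\le J_n$, the first term of the variance bound is $O(n^{-1})$. So is the second if $s\ge2r$. If $s<2r$, the second is $O(n^{-(2s+d)/D})$, and $u<2s$. This proves \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
If $\widehat J<J$, then $|\Ttil-\That J|\le\omega(J)$ by the definition of $\widehat J$, and $|\That J-T_r(f)|\le\delta_J+|\eta_J|$. If $\widehat J\ge J$, the error is at most $\delta_{\widehat J}+|\eta_{\widehat J}|$, and $\delta_{\widehat J}\le\delta_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $J_s$ be the least integer $J\ge J_{\min}$ with $B^{J(u+D)}\ge n$. Both $\omega(J_s)^2$ and $\delta_{J_s}^2$ are $O(n^{-u/(u+D)})$. Apply Lemma~\ref{lem:path} with $J=\min(J_s,J_{\max})$, and bound the square of its last term by the sum over all levels:
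\begin{equation}\label{eq:sum}
\bigl(\Ttil-T_r(f)\bigr)^2\lesssim n^{-u/(u+D)}+B^{-uJ_{\max}}+\sum_{J'\le J_n}\eta_{J'}^2.
\end{equation}
By \eqref{eq:small}, the sum has expectation $O\bigl((n^{-1}+n^{-u/D})\log n\bigr)$. Both $1$ and $u/D$ exceed $u/(u+D)$, by a margin that is uniform for $u\in[4\varepsilon,4(s_{\max}-r)]$. The first term of \eqref{eq:sum} therefore absorbs this expectation. It also absorbs the second term when $J_{\max}=J_n$. Finally, $s\le2r$ means $u+D\le2s+D$, which together with \eqref{eq:reach} gives \eqref{eq:claim}.

(ii) Add $\delta_{J_n}^2\le R^4n^{-u/D}$ to \eqref{eq:small}. The exponent $u/(2s+D)$ is always below $u/D$, and it is at most $1$ exactly when $s\le4r+d/2$.
\end{proof}

\subsection{The lower bounds}

A spherical polynomial $P$ of degree at most $L$ restricts to a trigonometric polynomial of degree at most $L$ on each great circle. Bernstein's inequality for its derivative gives
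\begin{equation}\label{eq:bern}
|P(x)-P(y)|\le L\,\|P\|_\infty\operatorname{dist}(x,y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) We place energy just below the threshold, at the single degree $\ell=\lceil n^{1/(u+D)}\rceil$.

\textit{The density.} There is a harmonic $Y$ of degree $\ell$ with $\|Y\|_2=1$ and $\|Y\|_\infty\lesssim\sqrt{\log\ell}$. We recall the argument, which goes back to Salem and Zygmund (see \cite{V} for random spherical harmonics). Take $Y=M_\ell^{-1/2}\sum_m\pm Y_{\ell,m}$ with independent fair signs. Hoeffding's inequality gives $\mathbb P(|Y(x)|>t)\le2e^{-t^2/(2f_0)}$ for each $x$. By \eqref{eq:bern}, $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ over a $1/(2\ell)$-net of $O(\ell^d)$ points. A union bound then provides suitable signs.

Let $\gamma>0$ satisfy $\gamma^2=\min(R^2,C_0B^{-D/2}/2)$, and put $f=f_0+\gamma e_\ell^{-s/2}Y$. Then $T_s(f)=\gamma^2$ and $\|f-f_0\|_\infty\to0$, so $f\in\mathcal F_s$ for large $n$. The energy $\theta=T_r(f)-c_r=\gamma^2e_\ell^{r-s}$ satisfies
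\[
\theta^2\asymp n^{-u/(u+D)},\qquad\theta\le\gamma^2\ell^{-u/2}\le\gamma^2n^{-1/2}\ell^{D/2}.
\]

\textit{The selected level.} We have $\E_f\That J=c_r+w_J(\ell)\theta$ and $\|G_Jf\|_2^2=w_J(\ell)^2e_\ell^r\theta$. Since $w_J(\ell)=0$ unless $\ell<B^{J+1}$, the choice of $\gamma$ and \eqref{eq:bv} give, for every $J$,
\[
w_J(\ell)\theta\le\omega(J)/2,\qquad\E_f\eta_J^2\lesssim(n^{-1}+\theta)\,\omega(J)^2.
\]
There are $O(\log n)$ levels. By Chebyshev's inequality, with probability tending to one, $|\eta_J|\le\omega(J)/4$ at all of them. For large $n$ we also have $w_{J_{\min}}(\ell)=0$. On this event $J_{\min}$ passes every comparison, so $\widehat J=J_{\min}$ and
\[
|\Ttil-T_r(f)|\ge\theta-\omega(J_{\min})/4\ge\theta/2,
\]
because $\sqrt n\,\theta\to\infty$. This proves the bound. For $s>2r$ we have $u+D>2s+D$, so \eqref{eq:claim} fails.

(ii) We use the standard two-point argument (cf.\ \cite{BL}). Let $f_t(x)=f_0(1+tx_1)$, so that $T_r(f_t)=c_r+at^2$ for some $a>0$. Fix $\tau\in(0,1/2)$ so small that $f_t\in\mathcal F_s$ for $0\le t\le2\tau$, and take $t=\tau(1+n^{-1/2})$. The likelihood ratio $\Lambda=\prod_i(f_t/f_\tau)(X_i)$ satisfies
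\[
\E_{f_\tau}\Lambda^2=\Bigl(1+\int\frac{(f_t-f_\tau)^2}{f_\tau}\Bigr)^n\le(1+2\tau^2/n)^n\le4.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{2a\tau^2}{\sqrt n}\le T_r(f_t)-T_r(f_\tau)
\le\E_{f_t}|S-T_r(f_t)|+\E_{f_\tau}\bigl[\Lambda\,|S-T_r(f_\tau)|\bigr]\le3\sqrt{\mathcal R_s(S)}.
\]
For $s>4r+d/2$ we have $u/(2s+D)>1$, so \eqref{eq:claim} fails.
\end{proof}

\subsection{Longer grids}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Write $L=B^J$. From \eqref{eq:kernel} and $|Z_\ell(x,y)|\le Z_\ell(x,x)=f_0M_\ell$ we obtain, for every $x$,
\begin{equation}\label{eq:norms}
\|G_J(x,\cdot)\|_2\lesssim L^{D/2},\qquad\|G_J\|_\infty=G_J(x,x)\asymp L^{(D+d)/2}.
\end{equation}

(i) Put $[V]_p=(\E\|V\|^p)^{1/p}$. Rosenthal's inequality (see \cite{P}) states that, for $p\ge2$ and i.i.d.\ $V_i$ in a separable Hilbert space,
\begin{equation}\label{eq:ros}
\Bigl[\frac1N\sum_{i\le N}V_i-\E V_1\Bigr]_p\le C_p\bigl(N^{-1/2}[V_1]_2+N^{-1+1/p}[V_1]_p\bigr).
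\end{equation}
Constants may now depend on $p$. Let $J_n\le J\le J_{\max}$ and $h=N^{-1}\sum_{i\le N}G_J(\cdot,X_i')-G_Jf$. Then
\[
\eta_J=\frac1N\sum_{i\le N}\Bigl(h(X_i)-\int hf\Bigr)+\frac2n\sum_{i\le n}\Bigl(G_Jf(X_i)-\int f\,G_Jf\Bigr).
\]
Using \eqref{eq:norms} and \eqref{eq:ros}, first in $L^2(\Sd)$ and then at a fixed $x$, we get
\[
\bigl[\|h\|_2\bigr]_p\lesssim n^{-1/2}L^{D/2},\qquad
[h(x)]_p\lesssim L^{D/2}\bigl(n^{-1/2}+n^{-1+1/p}L^{d/2}\bigr).
\]
Moreover $\|G_Jf\|_2\lesssim L^r$ by \eqref{eq:bv}, and $\|G_Jf\|_\infty\lesssim L^{D/2}$ by \eqref{eq:norms}. Apply \eqref{eq:ros} to both sums in $\eta_J$, conditioning on the $X_i'$ for the first. This yields
\[
[\eta_J]_p/\omega(J)\lesssim n^{-1/2+1/p}+n^{-3/2+2/p}L^{d/2}+L^{-d/2}.
\]
Here $n^{1/D}\le L\le Bn^\kappa$ and $\kappa d<3$. For all large $p$ the right side is therefore $O(n^{-c})$, with $c>0$ independent of $p$. By Markov's inequality, the event
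\[
\Omega=\{|\eta_J|\le\omega(J)/4\ \text{ for }J_n\le J\le J_{\max}\}
\]
fails with probability $O(n^{-k})$ for every $k$.

For large $n$, $\delta_{J_n}\le C_0/2\le\omega(J_n)/2$. On $\Omega$ the level $J_n$ then passes every comparison, so $\widehat J\le J_n$. Since also $J_s\le J_n$, the bound \eqref{eq:sum} holds on $\Omega$, and its expectation is estimated as before. Off $\Omega$, the error is bounded by a fixed power of $n$, by \eqref{eq:norms}, so its contribution is negligible.

(ii) Take $f=f_0$ and $J=J_{\max}$, and put $g=\|G_J\|_\infty$. By the definition of $\widehat J$,
\[
\Ttil-T_r(f_0)\ge\eta_J-\omega(J).
\]
Let $W$ count the pairs $(X_i,X'_{i'})$ at distance at most $1/(2BL)$. On such a pair $G_J\ge g/2$, by \eqref{eq:bern}. We have $\mu:=\E W\asymp n^2L^{-d}\to0$. The indicators of the pairs are pairwise independent, by rotation invariance, so $\E W^2\le\mu+\mu^2\le2\mu$.

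Since $G_Jf_0=0$, the value of $G_J$ at one pair is orthogonal to the indicator of any other pair. Hence $\E[\eta_JW]\ge\mu g/(2N^2)$. Also $g/(N^2\omega(J))\asymp L^{d/2}n^{-3/2}\to\infty$. It follows that $\E[(\Ttil-T_r(f_0))W]\gtrsim\mu g/n^2$, and the Cauchy--Schwarz inequality gives
\[
\E\bigl(\Ttil-T_r(f_0)\bigr)^2\gtrsim\mu g^2/n^4\asymp L^D/n^2\ge n.\qedhere
\]
\end{proof}

\end{document}
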